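\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\VH}{\operatorname{Var}_{\text{2-design}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{{\bm\omega}}
\newcommand{\bn}{{\bm\nu}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}

\begin{document}

\title{Sharp Variance Bounds for Fourier Symmetrization in Multilayer Quantum Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging a quantum Fourier model (QFM) over a symmetry group replaces its Fourier coefficients by sums over frequency orbits. The variances of these sums are known for exact 2-design trainable layers, but their stability under $\eps$-approximate 2-designs has been established only for one encoding layer. We prove a stability bound for every depth $L$, encoding, and orbit. For $n\ge3$ qubits, $L\le2^n$, and $\eps\le1/2$, its worst case is optimal up to an absolute constant. At fixed depth and for a rank-one projector, the largest deviation has order $\eps2^{-n}+\eps^2(1+4^n\eps)^{L-1}$, so the single-layer bound fails for two layers. For individual coefficients, we extend that bound to every depth with a constant independent of $L$. We also show that covariances decay exponentially with frequency separation. For deep Pauli encodings and any fixed $\eps<1$, this gives the full hyperoctahedral variance gain on orbits carrying almost all of the variance.
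\end{abstract}

\maketitle

\section{Introduction}

Symmetry is a common source of inductive bias in quantum machine learning~\cite{Meyer}. For data re-uploading circuits~\cite{Perez}, its effect can be read from the finite Fourier series of the output~\cite{Schuld}. Wang, Lisser, Sreekumar, and Toffano~\cite{Wang} showed that group averaging of such a quantum Fourier model (QFM) merges the coefficients in each frequency orbit into one \emph{symmetrized coefficient}. With exact 2-design trainable layers the merged coefficients are uncorrelated, so a large orbit has a large variance gain.

Practical layers only approximate 2-designs. Mhiri \emph{et al.}~\cite{Mhiri} bounded the resulting variance of an individual coefficient for one encoding layer, building on cost concentration estimates~\cite{Holmes}. Wang \emph{et al.}~\cite[Theorem~11]{Wang} tightened this bound and extended it to orbits, again for one layer. They observed a similar gain numerically with two layers and left the multilayer case open. Other work derives frequency profiles for deep circuits with Haar layers~\cite{Barthe}, or computes the coefficient covariances of a specified circuit~\cite{Campbell}. These results do not bound multilayer orbit variances in terms of the design error.

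We resolve the multilayer question. Our first result bounds the deviation from the 2-design variance at every depth and recovers the theorem of Ref.~\cite{Wang} when $L=1$. A new term appears for $L>1$, because errors in consecutive layers can reinforce one another within an orbit. We then construct hyperoctahedral orbits that attain the bound. This determines the worst-case deviation up to an absolute constant for all depths up to $2^n$.

Small orbits and orbits with well separated frequencies are more stable. For these we prove bounds that do not grow with $L$. They remain informative at constant design error, which is the regime of shallow trainable layers.

Our proofs split each moment operator into its Haar part and a remainder, as in Refs.~\cite{Mhiri,Wang}. Expanding products of such splittings is a standard method for classical expander walks~\cite{Cohen}, where error bounds independent of the walk length are also known~\cite{Golowich}. The mixtures used in our lower bounds are analogous to the sticky random walk~\cite{Guruswami}.

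Section~\ref{sec:framework} fixes the model. Section~\ref{sec:general} gives the general bound and its optimality, and Section~\ref{sec:uniform} gives the bounds that are independent of depth. The appendices contain all proofs.

\section{Symmetrization Framework}
\label{sec:framework}

We use the setting of Ref.~\cite{Wang}. Put $d=2^n$ and $D=d^2-1$. For $\bx\in\mathbb R^m$ and a Hermitian observable $\hat O$, a QFM of depth $L\ge1$ is
\begin{equation}
f(\bx)=\langle0|U^\dagger\hat OU|0\rangle=\sum_{\bo\in\Omega}c_\bo e^{-i\bx\cdot\bo},\qquad
U=W^{(L+1)}E^{(L)}(\bx)W^{(L)}\cdots E^{(1)}(\bx)W^{(1)}.
\end{equation}
The encoding layers act as $E^{(l)}(\bx)|j\rangle=e^{-i\bx\cdot\bm\lambda^{(l)}_j}|j\rangle$, with arbitrary $\bm\lambda^{(l)}_j\in\mathbb R^m$. A finite group $\mathcal S$ acts orthogonally on $\mathbb R^m$. The symmetrized coefficient of the orbit $[\bn]$ of $\bn\in\Omega$ is
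\begin{equation}
a_\bn=\sum_{\bo\in[\bn]}c_\bo,
\end{equation}
where $c_\bo=0$ outside $\Omega$. Our examples use the hyperoctahedral group $B_m$ of signed coordinate permutations.

Throughout, the trainable layers $W^{(l)}$ are \emph{independent $\eps$-approximate 2-designs}, with $0<\eps\le1$:
\begin{equation}
\label{eq:design}
\|\mathcal M_l^{(2)}-\mathcal H^{(2)}\|\le\eps,\qquad
\mathcal M_l^{(2)}[X]=\E\big[(W^{(l)})^{\otimes2}X(W^{(l)\dagger})^{\otimes2}\big].
\end{equation}
Here $\mathcal H^{(2)}$ is the same channel for the Haar measure, and $\|\cdot\|$ is the spectral norm. The layers may have different distributions. We study
\begin{equation}
\delta_\bn=\big|\Var(a_\bn)-\VH(a_\bn)\big|,
\end{equation}
where the second variance is computed with independent exact 2-designs.

\begin{definition}[Paths and Normalized Redundancy]
Let $\mathfrak h$ be the $D$-dimensional space of traceless $d\times d$ matrices with the Frobenius inner product. Fix an orthonormal basis $\mathcal B$ consisting of the matrices $|j\rangle\langle j'|$, $j\ne j'$, and $d-1$ diagonal matrices. In layer $l$, assign the frequency $\bm\lambda^{(l)}_j-\bm\lambda^{(l)}_{j'}$ to $|j\rangle\langle j'|$ and the frequency zero to the diagonal matrices. A \emph{path} is a sequence $\alpha\in\mathcal B^L$, and $\bo(\alpha)$ is the sum of its $L$ frequencies. The \emph{normalized redundancy} $p$ of $[\bn]$ is the fraction of paths with $\bo(\alpha)\in[\bn]$.
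\end{definition}

The total redundancy $R$ of Ref.~\cite{Wang} counts the same paths with $d$ diagonal choices per layer in place of $d-1$. Hence $p\le R/D^L$, with equality for a nonzero orbit when $L=1$. With $\hat O_0=\hat O-\Tr(\hat O)I/d$, Appendix~\ref{app:paths} recovers the exact design variance~\cite{Mhiri,Wang} in the form
\begin{equation}
\label{eq:haar}
\VH(a_\bn)=\frac{\Lambda p}{D},\qquad \Lambda=\Big(1-\frac1d\Big)\|\hat O_0\|_F^2\le\|\hat O\|_F^2 .
\end{equation}
The result to be improved is~\cite[Theorem~11]{Wang}: for $L=1$ and $\bn\ne0$,
\begin{equation}
\label{eq:old}
\delta_\bn=\mathcal O\Big(\eps\|\hat O\|_F^2\Big(\frac{\sqrt R}{4^n}+\eps\Big)\Big).
\end{equation}

\section{Multilayer Coefficient Variance}
\label{sec:general}

This section first bounds $\delta_\bn$ for an arbitrary orbit and then shows that the dependence on $n$, $L$, and $\eps$ cannot be improved in the worst case.

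\subsection{General orbits}

Let $\xi_1,\ldots,\xi_{L+1}$ be independent bits, each equal to one with probability $\eps$, and define
\begin{equation}
\label{eq:Z}
Z_L=\E\prod_{l=1}^L(1+D\xi_l\xi_{l+1}).
\end{equation}
One may think of $\xi_l=1$ as a failure of layer $l$ to randomize. Each pair of consecutive failures contributes a factor $d^2$.

\begin{theorem}[Symmetrized Coefficient Variance at Every Depth]
\label{thm:main}
For every depth, encoding, observable, and orbit,
\begin{align}
\delta_\bn&\le\Lambda\left[(1+\sqrt L)\,\eps\sqrt{\frac pD}+\frac{5(Z_L-1)}D\right],\label{eq:main}\\
\delta_\bn&\le2\big[(1+\eps D)^{L+1}-1\big]\VH(a_\bn).\label{eq:relative}
\end{align}
\end{theorem}

Appendix~\ref{app:general} gives the proof. For $L=1$ we have $Z_1-1=\eps^2D$, so Eq.~\eqref{eq:main} gives $\delta_\bn\le\Lambda(2\eps\sqrt R/D+5\eps^2)$ and implies Eq.~\eqref{eq:old}. At other depths, Lemma~\ref{lem:Z} gives
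\begin{align}
(Z_L-1)/D&=\Theta(L\eps^2)&&\text{if }\eps D\le\tfrac12\text{ and }L\le D,\\
(Z_L-1)/D&=\Theta_L\big(\eps^2(1+\eps D)^{L-1}\big)&&\text{for all }\eps.\label{eq:fixedL}
\end{align}
In the first regime, depth only replaces $\eps$ by $\eps\sqrt L$. In the second, each added layer costs a factor of order $\eps D$ once $\eps D>1$.

Equation~\eqref{eq:relative} is useful when $p$ is very small, as for exponential encodings. It shows that $\eps=o(1/(LD))$ preserves every orbit variance up to a factor $1+o(1)$. For comparison, the standard conversion of spectral error to relative error for 2-designs costs a factor $d^4$~\cite{BHH}, whereas the factor here is $D<d^2$.

\subsection{Optimality}

Fix $\hat O=|0\rangle\langle0|$. Let $\delta^*(n,L,\eps)$ be the supremum of $\delta_\bn$ over all $m$, encodings, nonzero orbits, and layer distributions satisfying Eq.~\eqref{eq:design}.

\begin{theorem}[Worst-Case Deviation]
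\label{thm:sharp}
For $n\ge3$, $1\le L\le2^n$, and $0<\eps\le1/2$,
\begin{equation}
\delta^*(n,L,\eps)=\Theta\left(\frac{\eps\sqrt L}{2^n}+\frac{Z_L-1}{4^n}\right),
\end{equation}
with absolute implied constants. The lower bound holds with integer eigenvalue vectors and $\mathcal S=B_m$.
\end{theorem}

The proof appears in Appendix~\ref{app:lower}. At $L=1$, the theorem shows that Eq.~\eqref{eq:old} has the optimal worst-case order. At any fixed depth, Eq.~\eqref{eq:fixedL} identifies the accuracy required of the layers. The deviation $\delta^*$ is negligible relative to the total 2-design variance $\Lambda/D$ if and only if
\begin{equation}
\eps=o\big(4^{-nL/(L+1)}\big).
\end{equation}

The extremal encodings use a very large number of input variables. The single-layer bound also fails for the ordinary exponential encoding and group used in the two-layer simulations of Ref.~\cite{Wang}.

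\begin{proposition}[Failure of the Single-Layer Bound]
\label{prop:example}
Let $L=2$, $E^{(l)}(\bx)=\bigotimes_{i=1}^nR_Z(3^{l-1}x_i)$, $\mathcal S=B_n$, and $\hat O=|0\rangle\langle0|$. For $0<\eps<1$ and all large $n$, there are independent $\eps$-approximate 2-designs and a nonzero orbit with
\begin{equation}
\Var(a_\bn)\ge\eps^3(1-\eps^3)\frac{(25/16)^n}{(n+1)^8}.
\end{equation}
\end{proposition}

See Appendix~\ref{app:example} for the proof. For fixed $\eps$ this variance diverges, whereas the right-hand side of Eq.~\eqref{eq:old} stays bounded, since $R\le16^n$.

\section{Depth-Independent Bounds}
\label{sec:uniform}

The growth with depth above requires an orbit containing many correlated frequencies. We now restrict either their number or their distance from one another.

\subsection{Small and separated orbits}

\begin{definition}[Separated Orbit]
An orbit is \emph{$k$-separated} if any two paths with distinct frequencies in the orbit differ in at least $k$ positions.
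\end{definition}

Every orbit is $1$-separated. If the frequencies available in each layer have diameter at most $w$, an orbit with minimum distance at least $kw$ is $k$-separated.

\begin{theorem}[Stability Independent of Depth]
\label{thm:uniform}
Let $N=|[\bn]\cap\Omega|$. For every $L$,
\begin{equation}
\label{eq:uniform}
\delta_\bn\le\Lambda\min\left\{4\eps\sqrt{\frac{Np}D}+4N\eps^2,\ N\Big(\frac1D+\eps^{L+1}\Big)\right\}.
\end{equation}
If the orbit is $k$-separated, then
\begin{equation}
\label{eq:separated}
\Big|\Var(a_\bn)-\sum_{\bo\in[\bn]}\Var(c_\bo)\Big|\le2\Lambda N\eps^{k+1}.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:uniform}. Taking $N=1$ extends the individual coefficient bound~\cite[Corollary~12]{Wang} to every depth, at the cost of an absolute constant. In Eq.~\eqref{eq:separated}, all variances belong to the approximate model. Variances can therefore add along an orbit even when they differ from their 2-design values.

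\subsection{Shallow trainable layers}

Parallel local random circuits of constant depth satisfy Eq.~\eqref{eq:design} with $\eps<1$ independent of $n$~\cite{BHH}. Sufficient re-uploading gives the variance gain for such layers as well.

\begin{corollary}[Variance Gain at Constant Design Error]
\label{cor:shallow}
Fix $\eps<1$. Let $E^{(l)}(\bx)=\bigotimes_{i=1}^nR_Z(x_i)$, $\mathcal S=B_n$, $\hat O_0\ne0$, and $L\ge2$. The orbits that have the maximal size $2^nn!$ and satisfy
\begin{equation}
\label{eq:gain}
\Big|\Var(a_\bn)-\sum_{\bo\in[\bn]}\Var(c_\bo)\Big|\le L^{-n}\sum_{\bo\in[\bn]}\Var(c_\bo)
\end{equation}
carry a fraction $1-\mathcal O_\eps(n^3\log L/\sqrt L)$ of the total variance $\sum_\bo\Var(c_\bo)$.
\end{corollary}

Appendix~\ref{app:shallow} contains the proof. The depth $L=n^7$ suffices for this fraction to tend to one. On these orbits, $\Var(a_\bn)$ is $(1+o(1))2^nn!$ times the mean coefficient variance. As in Ref.~\cite{Wang}, the gain concerns coefficients. The total variance remains of order $\Lambda/D$.

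\section{Conclusion}

We extended the stability theorem for symmetrized coefficients to every depth and determined its worst case for $L\le2^n$. General orbits require more accurate designs as the depth increases. Individual coefficients obey a bound independent of depth, and well separated frequencies decouple even at constant design error. Our lower bound maximizes over encodings and orbits. We do not determine the optimal dependence on $p$ for orbits of small redundancy.

\appendix

\section{Path representation}
\label{app:paths}

We may assume $\hat O_0\ne0$. Define the unit vectors $r=(|0\rangle\langle0|-I/d)/\sqrt{1-1/d}$ and $o=\hat O_0/\|\hat O_0\|_F$ in $\mathfrak h$. Conjugation by $W^{(l)}$ and $E^{(l)}(\bx)$ defines unitaries $A_l$ and $U_l(\bx)$ on $\mathfrak h$, and
\begin{equation}
\label{eq:f}
f(\bx)=\frac{\Tr\hat O}d+\sqrt\Lambda\,\langle o,A_{L+1}U_L(\bx)A_L\cdots U_1(\bx)A_1r\rangle .
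\end{equation}
Except in Appendix~\ref{app:example}, we drop the constant and divide by $\sqrt\Lambda$. This divides all variances by $\Lambda$. Each $U_l$ is diagonal in $\mathcal B$. Setting $\alpha_0=r$ and $\alpha_{L+1}=o$ for every path, we obtain
\begin{equation}
a_\bn=\sum_\alpha F(\alpha)c(\alpha),\qquad c(\alpha)=\prod_{l=1}^{L+1}\langle\alpha_l,A_l\alpha_{l-1}\rangle,
\end{equation}
where $F$ is the indicator of $\bo(\alpha)\in[\bn]$.

For an operator $X$ on $\mathfrak h$, put
\begin{equation}
\Phi_l(X)=\E[A_lXA_l^\dagger],\qquad P(X)=\Tr(X)I/D,\qquad\Delta_l=\Phi_l-P.
\end{equation}

\begin{lemma}[Moment Operators]
\label{lem:moments}
The map $P$ is an orthogonal projection, $P\Delta_l=\Delta_lP=0$, $\|\Delta_l\|\le\eps$, and $\|\E A_l\|\le\eps$.
\end{lemma}

\begin{proof}
The map $P$ projects onto the multiples of the identity. Since $\Phi_l$ is unital and trace preserving, $P\Phi_l=\Phi_lP=P$. The linear isometry $|u\rangle\langle v|\mapsto u\otimes v^\dagger$ identifies $\Phi_l$ with the restriction of $\mathcal M_l^{(2)}$ to $\mathfrak h\otimes\mathfrak h$. Conjugation acts irreducibly on $\mathfrak h$, so Schur's lemma identifies the restriction of $\mathcal H^{(2)}$ with $P$. Thus $\|\Delta_l\|\le\eps$. Finally, $(\mathcal M_l^{(2)}-\mathcal H^{(2)})[u\otimes I]=(\E A_lu)\otimes I$ for $u\in\mathfrak h$.
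\end{proof}

Write $\Psi(u,u';v,v')=\langle u,\Psi(|v\rangle\langle v'|)u'\rangle$ for the entries of a map $\Psi$. If either pair of arguments of $\Delta_l$ is fixed at unit vectors and the other ranges over $\mathcal B^2$, the resulting vector has Euclidean norm at most $\eps$. We call these the \emph{row and column bounds}. Independence gives
\begin{equation}
\label{eq:C}
C(\alpha,\alpha'):=\E\big[c(\alpha)\overline{c(\alpha')}\big]=\prod_{l=1}^{L+1}\Phi_l(\alpha_l,\alpha_l';\alpha_{l-1},\alpha'_{l-1}).
\end{equation}
The corresponding entry of $P$ equals $1/D$ if the paths agree at both positions $l-1$ and $l$, and vanishes otherwise. For exact designs, therefore, $C=D^{-L-1}I$ and $\E c(\alpha)=0$. This proves Eq.~\eqref{eq:haar}.

Let $\langle\cdot\rangle$ denote the uniform average over paths, and put $h_l=D\Delta_l(\alpha_l,\alpha_l;\alpha_{l-1},\alpha_{l-1})$. Then
\begin{equation}
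\label{eq:h}
1+h_l=D\,\E|\langle\alpha_l,A_l\alpha_{l-1}\rangle|^2\ge0,\qquad
\sum_\alpha F(\alpha)C(\alpha,\alpha)=\frac1D\Big\langle F\prod_{l=1}^{L+1}(1+h_l)\Big\rangle .
\end{equation}
We have $|h_l|\le\eps D$. For $l\le L$ and fixed $\alpha_{l-1}$, the function $h_l$ has mean zero and mean square at most $\eps^2D$ over $\alpha_l$. This follows from trace preservation and the column bound. Unitality and the row bound give the same two facts for $h_{L+1}$ as a function of $\alpha_L$.

\section{Variance bound for general orbits}
\label{app:general}

\subsection{Preliminary bounds}

Let $Z_0=1$ and $Y_l=\E[\xi_{l+1}\prod_{i\le l}(1+D\xi_i\xi_{i+1})]$, so that $Y_0=\eps$. Averaging over the last bit gives
\begin{equation}
\label{eq:rec}
Z_{l+1}=Z_l+\eps DY_l,\qquad Y_{l+1}=\eps Z_l+\eps DY_l .
\end{equation}

\begin{lemma}[Growth of $Z_L$]
\label{lem:Z}
We have $Z_L\ge(1+\eps^2D)^L$, $Z_L-1\ge\eps D(Z_{L-1}-1)$, and
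\[
\eps^{L+1}D^L\le Z_L-1\le L\eps^2D(1+\eps D)^{L-1}.
\]
If $\eps D\le1/2$, then $Z_L\le(1+2\eps^2D)^L$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:rec} gives $Y_l\ge\eps Z_l$, which proves the first claim. The second follows from $Z_L-1=\eps D\sum_{l<L}Y_l$ and $Y_l\ge\eps DY_{l-1}$. In the expansion of Eq.~\eqref{eq:Z}, a nonempty set of $j$ factors contributes at most $\eps(\eps D)^j$, with equality when $j=L$. This gives the displayed bounds. If $\eps D\le1/2$, induction gives $Y_l\le2\eps Z_l$, and the last claim follows.
\end{proof}

\subsection{Additive bound}

\begin{proof}[Proof of Eq.~\eqref{eq:main}]
We split the variance into equal paths, distinct paths, and the squared mean.

\emph{Equal paths.} Put $G=\prod_{l\le L}(1+h_l)$ and $\chi=\sqrt{(1+\eps^2D)^L-1}$. Averaging successively over $\alpha_L,\ldots,\alpha_1$ gives $\langle G\rangle=1$ and $\langle(G-1)^2\rangle\le\chi^2$. In the identity
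\[
G(1+h_{L+1})-1=(G-1)+h_{L+1}+(G-1)h_{L+1},
\]
the first two terms have mean zero. Since $F$ has variance $p(1-p)$, the Cauchy--Schwarz inequality gives
\[
|\langle FG(1+h_{L+1})\rangle-p|\le\sqrt{p(1-p)}\,(\chi+\eps\sqrt D)+\chi\eps\sqrt D .
\]
The inequalities $L\eps^2D\le\chi^2\le L\eps^2D(1+\chi^2)$ imply $\eps\sqrt D\le\chi\le\eps\sqrt{LD}+\chi^2$. Using $\chi^2\le Z_L-1$ and Eq.~\eqref{eq:h}, we find
\begin{equation}
\label{eq:diag}
\Big|\sum_\alpha F(\alpha)C(\alpha,\alpha)-\frac pD\Big|\le(1+\sqrt L)\eps\sqrt{\frac pD}+\frac{3(Z_L-1)}{2D}.
\end{equation}

\emph{Distinct paths.} Give a pair of sequences in $\mathcal B^l$ the weight equal to the modulus of the product of the first $l$ factors in Eq.~\eqref{eq:C}. Pairs of equal sequences have total weight one. Let $b_l(u,u')$ be the total weight of pairs of distinct sequences ending at $(u,u')$, and set
\[
x_l=\sum_ub_l(u,u),\qquad y_l=\Big(\sum_{u\ne u'}b_l(u,u')^2\Big)^{1/2}.
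\]
Then $x_1=0$ and $y_1\le\eps$. We claim that for $l<L$,
\begin{equation}
x_{l+1}\le x_l+\eps Dy_l,\qquad y_{l+1}\le\eps(1+x_l)+\eps Dy_l .
\end{equation}
The entries $\Phi_{l+1}(u,u;v,v)$ are nonnegative and sum to one over $u$, which gives the term $x_l$. All other entries of $\Phi_{l+1}$ equal those of $\Delta_{l+1}$. Pairs with equal last elements have total weight $1+x_l$, so by the column bound they contribute at most $\eps(1+x_l)$ to $y_{l+1}$. By the row bound, pairs with unequal last elements contribute at most $\eps y_l$ to each $b_{l+1}(u,u')$. There are $D$ equal pairs $(u,u')$ and fewer than $D^2$ unequal ones. This gives both terms $\eps Dy_l$ and proves the claim.

Comparison with Eq.~\eqref{eq:rec} yields $x_l\le Z_{l-1}-1$ and $y_l\le Y_{l-1}$. For the last layer, we use $\Phi_{L+1}(o,o;u,u)\le1/D+\eps$ and the row bound. Together with Lemma~\ref{lem:Z}, these give
\begin{equation}
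\label{eq:off}
\sum_{\alpha\ne\alpha'}|C(\alpha,\alpha')|\le\Big(\frac1D+\eps\Big)x_L+\eps y_L
\le\frac{Z_L-1}D+\eps(Z_{L-1}-1)\le\frac{2(Z_L-1)}D .
\end{equation}

\emph{The mean.} Replace each entry of $\E A_l$ by its modulus. The resulting matrix has Frobenius norm, and hence spectral norm, at most $\eps\sqrt D$. The vectors $\E A_1r$ and $\E A_{L+1}^\dagger o$ have norm at most $\eps$. Thus $\sum_\alpha|\E c(\alpha)|\le\eps^2(\eps\sqrt D)^{L-1}$, and
\[
|\E a_\bn|^2\le\eps^{2L+2}D^{L-1}\le(Z_L-1)/D .
\]
Adding this to Eqs.~\eqref{eq:diag} and~\eqref{eq:off} proves the bound.
\end{proof}

\subsection{Relative bound}

\begin{proof}[Proof of Eq.~\eqref{eq:relative}]
Expand Eq.~\eqref{eq:C} as $C=\sum_JC_J$, where $C_J$ uses $\Delta_l$ for $l\in J\subseteq\{1,\ldots,L+1\}$ and $P$ elsewhere. Call position $l$ free if $l,l+1\in J$. The matrix $C_J$ is block diagonal, with blocks indexed by the path elements at the other positions.

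To bound the squared Frobenius norm of a block, remove the factors $|\Delta_l|^2$ in decreasing order of $l$. If $l$ is free, sum over $(\alpha_l,\alpha'_l)$ and use the column bound. Otherwise bound the single entry. Each step contributes at most $\eps^2$, so $\|C_J\|\le(\eps D)^{|J|}D^{-L-1}$. Since $\sum_\alpha F(\alpha)^2=pD^L$, summing over $J\ne\emptyset$ gives
\[
\big|\E|a_\bn|^2-p/D\big|\le\big[(1+\eps D)^{L+1}-1\big]p/D .
\]
The same successive summation gives $\sum_\alpha|\E c(\alpha)|^2\le\eps^{2L+2}$. Hence $|\E a_\bn|^2\le(\eps^2D)^{L+1}p/D$, which is at most the right-hand side above.
\end{proof}

\section{Lower bounds}
\label{app:lower}

\subsection{Realizing sets of paths as orbits}

Let $\mathcal P$ be the set of paths without diagonal elements. We write their elements as $\alpha_l=(j_l,j_l')$. The \emph{reversal} $\bar\alpha$ exchanges $j_l$ and $j_l'$ in every layer.

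\begin{lemma}[Orbit Realization]
\label{lem:orbit}
Let $\Sigma\subseteq\mathcal P$ be nonempty and closed under reversal. There are $m$, integer eigenvalue vectors, and a nonzero $B_m$ orbit $[\bn]$ such that $\{\alpha\in\mathcal B^L:\bo(\alpha)\in[\bn]\}=\Sigma$.
\end{lemma}

\begin{proof}
One input variable is specified by an array $u\in\mathbb Z^{L\times d}$ of eigenvalues. It gives a path the frequency $u(\alpha)=\sum_l(u_{l,j_l}-u_{l,j'_l})$, where diagonal positions are omitted. An encoding is thus an element $\mu=\sum_u\mu_u[u]$ of the group ring of $\mathbb Z^{L\times d}$ with nonnegative integer coefficients. For each path, the map
\[
\mu\mapsto\mu_\alpha(z)=\sum_u\mu_uz^{u(\alpha)}
\]
is a ring homomorphism. Two vectors lie in the same $B_m$ orbit exactly when the moduli of their coordinates form the same multiset. Hence $\bo(\alpha)$ and $\bo(\alpha')$ share an orbit exactly when the two paths give the same Laurent polynomial $\mu_\alpha(z)+\mu_\alpha(1/z)$.

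We first allow negative coefficients. Put $y=z-1/z$, let $e_{l,a}$ be the unit arrays, and for $a\ne b$ and $k\ge2$ define
\[
\gamma_{l,(a,b),k}=([e_{l,a}]-[-e_{l,a}])^{k-1}([-e_{l,b}]-[e_{l,b}]).
\]
This element evaluates to $y^k$ if $\alpha_l=(a,b)$, to $(-y)^k$ if $\alpha_l=(b,a)$, and to zero otherwise. For each $J\subseteq\{1,\ldots,L\}$ of even size, choose integers $k_l(J)\ge2$ that sum to $4L$ and are odd exactly for $l\in J$. Set
\[
\mu=\sum_{\beta\in\Sigma}\ \sum_{|J|\text{ even}}\ \prod_{l=1}^L\gamma_{l,\beta_l,k_l(J)} .
\]
For signs $\sigma_l$, the sum $\sum_{|J|\text{ even}}\prod_{l\in J}\sigma_l$ equals $2^{L-1}$ if all signs agree, and zero otherwise. Thus $\beta$ contributes $2^{L-1}y^{4L}$ at $\alpha\in\{\beta,\bar\beta\}$ and zero elsewhere. It follows that $\mu_\alpha=2^L1_\Sigma(\alpha)y^{4L}$.

The group $(S_d)^L$ permutes the entries of the arrays and is transitive on $\mathcal P$. An invariant element of the group ring therefore has the same evaluation at all paths in $\mathcal P$. Add to $\mu$ the sum of all $(S_d)^L$ translates of $\sum_u|\mu_u|[u]$. This makes its coefficients nonnegative. Then add the invariant element $\sum_{l,a}[Me_{l,a}]$, where the integer $M$ exceeds every $|u(\alpha)|$ for the arrays used so far and all $\alpha\in\mathcal B^L$.

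The number of coordinates of $\bo(\alpha)$ with modulus $M$ is now twice the number of off-diagonal positions of $\alpha$. So paths in $\mathcal P$ have nonzero frequencies and share no orbit with paths outside $\mathcal P$. On $\mathcal P$, the symmetrized Laurent polynomial is $2^{L+1}1_\Sigma(\alpha)y^{4L}$ plus a term independent of $\alpha$. Hence $\Sigma$ is exactly the set of paths of one orbit.
\end{proof}

\subsection{An approximate design with biased transitions}

\begin{lemma}[Biased Design]
\label{lem:biased}
For $d=2^n\ge8$, there are a matrix $g\in\{\pm1\}^{d\times d}$ with zero row and column sums and a random unitary $W$ such that
\begin{equation}
\label{eq:biased}
\E|W_{ja}|^2|W_{kb}|^2=\frac{1+g_{ja}g_{kb}}{d^2},\qquad\|\mathcal M^{(2)}-\mathcal H^{(2)}\|\le\frac{C_0}d,
\end{equation}
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $q=d/2$ and label basis states by $j=(\sigma_j,\tilde j)\in\mathbb F_2\times\mathbb F_q$. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$, so $\psi$ takes values $\pm1$. For $c\ne0$, the matrix $H_c=q^{-1/2}(\psi(c\tilde j\tilde a))_{\tilde j,\tilde a}$ is orthogonal. Choose $c\in\mathbb F_q\setminus\{0,1\}$ and $\eta\in\{\pm1\}$ independently and uniformly, and set
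\[
V=\frac12\begin{pmatrix}H_c+\eta H_{c+1}&H_c-\eta H_{c+1}\\H_c-\eta H_{c+1}&H_c+\eta H_{c+1}\end{pmatrix}.
\]
This matrix is orthogonally conjugate to $H_c\oplus\eta H_{c+1}$ and so is orthogonal. Its entries are
\[
V_{ja}=\frac{\psi(c\tilde j\tilde a)}{2\sqrt q}(1+\eta g_{ja}),\qquad g_{ja}=(-1)^{\sigma_j+\sigma_a}\psi(\tilde j\tilde a).
\]
The matrix $g$ has zero row and column sums, and $\|g\|^2=2d$. Obtain $W$ by multiplying $V$ on each side by an independent diagonal matrix of independent uniform phases. Then $|W_{ja}|^2=(1+\eta g_{ja})/d$, which proves the first claim.

Because of the phases, $\mathcal M^{(2)}$ is supported, on both sides, on the span of
\[
\mathsf P_{jk}=|jk\rangle\langle jk|,\qquad\mathsf S_{jk}=|jk\rangle\langle kj| .
\]
The same is true of $\mathcal H^{(2)}$. These operators are orthonormal, apart from the identification $\mathsf P_{jj}=\mathsf S_{jj}$. Within either family, the entry of $\mathcal M^{(2)}$ from $(a,b)$ to $(j,k)$ is the moment in Eq.~\eqref{eq:biased}. Its Haar value is $1/(d^2-1)$, $1/(d^2+d)$, or $2/(d^2+d)$ when none, one, or both of $j=k$ and $a=b$ hold~\cite{Mele}.

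The remaining entries join different families and have $j\ne k$ and $a\ne b$. They equal $\E[V_{ja}V_{kb}V_{jb}V_{ka}]$, with Haar value $-1/(d^3-d)$. If $\tilde j=\tilde k$, then $g_{ja}=-g_{ka}$ and the product vanishes. The case $\tilde a=\tilde b$ is the same. Otherwise the entry has modulus at most
\[
q^{-2}\big|\E_c\psi\big(c(\tilde j+\tilde k)(\tilde a+\tilde b)\big)\big|\le\frac2{q^2(q-2)}=\mathcal O(d^{-3}).
\]
Thus $\mathcal M^{(2)}-\mathcal H^{(2)}$ consists of a copy of $g\otimes g/d^2$ on each family, minus their common compression to the span of the $\mathsf P_{jj}$, plus a remainder. Each of the first three terms has norm at most $2/d$. The remainder has $d^2$ entries of size $\mathcal O(d^{-2})$ and at most $4d^4$ further entries of size $\mathcal O(d^{-3})$. Its Frobenius norm is $\mathcal O(1/d)$.
\end{proof}

\subsection{Worst-case deviation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
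Here $\Lambda=(1-1/d)^2$, so Theorem~\ref{thm:main} gives the upper bound. Write $X\gtrsim Y$ if $X\ge cY$ for an absolute constant $c>0$. For a real function $w$ on $\mathcal P$, put $a_w=\sum_\alpha w(\alpha)c(\alpha)$ and define the quadratic form
\[
\mathcal Q(w)=D\big[\Var(a_w)-\VH(a_w)\big].
\]
Let $\tau=D\delta^*/\Lambda$. By Lemma~\ref{lem:orbit}, $|\mathcal Q(1_\Sigma)|\le\tau$ for every $\Sigma\subseteq\mathcal P$ closed under reversal and all admissible layers. Since $L\le d$, we also have $p_0:=|\mathcal P|/D^L=(d/(d+1))^L\ge1/e$. We use two choices of layers.

\emph{First construction.} Put $t=\min\{1/4,\eps d/C_0\}$. Each odd layer $l\le L$ follows Lemma~\ref{lem:biased} with probability $t$ and is Haar otherwise. All other layers are Haar. Every position of a path is adjacent to an even layer, so $C$ is diagonal and $\E c(\alpha)=0$. By Eq.~\eqref{eq:h},
\[
\mathcal Q(1_\Sigma)=p_0\,\E_{\mathcal P}[1_\Sigma(G-1)],\qquad G=\prod_{l\le L,\ l\text{ odd}}\big(1-t+t\vartheta_l(1+\zeta_l)\big).
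\]
Here $\E_{\mathcal P}$ is the uniform average on $\mathcal P$, $\zeta_l=g_{j_lj_{l-1}}g_{j'_lj'_{l-1}}$ with $j_0=j'_0=0$, $\vartheta_1=1+1/d$, and $\vartheta_l=1-1/d^2$ for $l>1$. The signs $\zeta_l$ depend on disjoint positions, so they are independent. As $g$ has zero row and column sums, their means are $-1/(d-1)$ for $l=1$ and $1/(d-1)^2$ otherwise.

Let $G'$ be an independent copy of $G$ and put $X=\log G-\log G'$. The logarithms of the two values of each factor differ by an amount in $[t,3t]$. Hence $X$ is a sum of $\lceil L/2\rceil$ independent symmetric variables, each bounded by $3t$ and with variance $\gtrsim t^2$. It follows that $\E X^2\gtrsim t^2L$ and
\[
\E X^4\le3(\E X^2)^2+9t^2\E X^2=\mathcal O\big((\E X^2)^2\big).
\]
By the Paley--Zygmund inequality, $|X|\gtrsim t\sqrt L$ with probability $\gtrsim1$. The same then holds for $|\log G|$. Since $|G-1|\ge1-e^{-|\log G|}$, we get $\E_{\mathcal P}|G-1|\gtrsim\min\{1,t\sqrt L\}$. The sets $\{G>1\}$ and $\{G<1\}$ are closed under reversal, and one of them carries at least half of this expectation. Therefore
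\begin{equation}
\label{eq:low1}
\tau\gtrsim\min\{1,\eps d\sqrt L\}.
\end{equation}

\emph{Second construction.} Let layer $l$ be the $n$-qubit Hadamard transform if $\xi_l=1$, and Haar otherwise, with the bits of Eq.~\eqref{eq:Z}. A deterministic layer has design error at most one, so this mixture satisfies Eq.~\eqref{eq:design}. Let $A$ be conjugation by the Hadamard transform. For $\alpha\in\mathcal P$, all factors $\langle\alpha_l,A\alpha_{l-1}\rangle$ are real, unchanged by reversal, and of modulus at least $1/d$. Let $s(\alpha)$ be the sign of their product. The parallelogram identity gives
\[
\mathcal Q(s)=2\mathcal Q(1_{\{s=1\}})+2\mathcal Q(1_{\{s=-1\}})-\mathcal Q(1_{\mathcal P})\le5\tau .
\]

Condition on $\xi$, and write $|\xi|=\sum_l\xi_l$, $\kappa=\sum_{l\le L}\xi_l\xi_{l+1}$, and $M=d^2-d$. A pair of paths in $\mathcal P$ contributes to Eq.~\eqref{eq:C} exactly when it agrees at every position $l$ with $\xi_l\xi_{l+1}=0$. There are $M^{L+\kappa}$ such pairs. At a Haar layer both paths have the same sign factor, so multiplication by $s(\alpha)s(\alpha')$ makes every contribution positive. Each is at least $D^{|\xi|-L-1}d^{-2|\xi|}$. Hence
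\[
D\,\E\big[|a_s|^2\mid\xi\big]\ge p_0(1-d^{-2})^{|\xi|}M^\kappa,\qquad D\VH(a_s)=p_0 .
\]
The conditional mean of $a_s$ vanishes unless all bits equal one, in which case $a_s$ is deterministic. Subtracting $|\E a_s|^2$ therefore only multiplies the contribution of that event by $1-\eps^{L+1}\ge3/4$.

If $\kappa\ge1$, then $d\ge8$ and $L\le d$ give $(1-d^{-2})^{|\xi|}\ge55/64$, $M^\kappa\ge56$, and $(1-1/d)^\kappa\ge1/4$. Consequently,
\[
\tfrac34(1-d^{-2})^{|\xi|}M^\kappa-1\ge\tfrac12M^\kappa\ge\tfrac18d^{2\kappa}.
\]
If $\kappa=0$, we use $(1-d^{-2})^{|\xi|}-1\ge-|\xi|/d^2$ and $\E|\xi|/d^2\le\eps$. Since $Z_L=\E d^{2\kappa}$, averaging over $\xi$ yields
\begin{equation}
\label{eq:low2}
5\tau\ge p_0\big[(Z_L-1)/8-\eps\big].
\end{equation}

Equation~\eqref{eq:low1} gives $\tau\gtrsim\eps$, so Eq.~\eqref{eq:low2} gives $\tau\gtrsim Z_L-1$. If $\eps d\sqrt L>1$, then $Z_L-1\ge L\eps^2D\ge\eps d\sqrt L/2$. Otherwise Eq.~\eqref{eq:low1} gives $\tau\gtrsim\eps d\sqrt L$. In both cases $\tau\gtrsim\eps d\sqrt L+Z_L-1$, as required.
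\end{proof}

\subsection{Exponential encoding}
\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Choose three fixed gates on each qubit. The first prepares the Bloch vector $(1,0,1)/\sqrt2$. The second acts on Bloch vectors as $(v_1,v_2,v_3)\mapsto(v_3,v_2,-v_1)$. The third is the inverse of the first. With these gates $f(\bx)=\prod_if_1(x_i)$, where
\[
f_1(x)=\tfrac12+\tfrac14(\cos3x-\cos x)+\tfrac18(\cos4x-\cos2x).
\]
Summing over sign flips gives products of these cosine coefficients, and permutations leave the products unchanged. The symmetrized coefficients $a^*_\bn$ of this circuit thus satisfy $\sum_\bn|a_\bn^*|=(5/4)^n$. There are at most $(n+1)^4$ orbits, so one has $|a_\bn^*|\ge(5/4)^n/(n+1)^4$. For large $n$ it is nonzero, because $a_0^*=2^{-n}$.

Let each layer independently use these gates with probability $\eps$ and be Haar otherwise. Then $\E a_\bn=\eps^3a_\bn^*$ and $\E|a_\bn|^2\ge\eps^3|a_\bn^*|^2$, which proves the claim.
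\end{proof}

\section{Depth-independent results}

\subsection{Small and separated orbits}
\label{app:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We may assume $p>0$. If a polynomial $\varphi$ has modulus at most $M$ on the unit disc, Cauchy's estimate and the Schwarz lemma give
\begin{equation}
\label{eq:schwarz}
|\varphi'(0)|\le M,\qquad|\varphi(t)-\varphi(0)-t\varphi'(0)|\le3M|t|^2\quad(|t|\le1).
\end{equation}
If $\varphi$ vanishes to order $j$ at zero, then also $|\varphi(t)|\le M|t|^j$.

\emph{Interpolation.} For complex $|t|\le1$, the map $\Phi_l^t=P+(t/\eps)\Delta_l$ is a contraction by Lemma~\ref{lem:moments}. The map $T_l(X)=U_l(\bx)XU_l(\by)^\dagger$ is unitary. Hence
\begin{equation}
\label{eq:K}
K_t(\bx,\by)=\big(\Phi^t_{L+1}T_L\Phi_L^t\cdots T_1\Phi^t_1\big)(o,o;r,r)=\sum_{\bo,\bo'}\Gamma_t(\bo,\bo')e^{-i\bx\cdot\bo+i\by\cdot\bo'}
\end{equation}
has modulus at most one. The coefficient $\Gamma_t(\bo,\bo')$ is the sum of Eq.~\eqref{eq:C}, with $\Phi_l^t$ in place of $\Phi_l$, over paths of frequencies $\bo$ and $\bo'$. In particular, $\Gamma_\eps(\bo,\bo')=\E[c_\bo\overline{c_{\bo'}}]$.

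Parseval's identity holds for arbitrary real frequencies when we average over growing cubes. It gives $\sum|\Gamma_t|^2\le1$. Applied to $|\E f|\le\eps^{L+1}$, which follows from Eq.~\eqref{eq:f}, it also bounds the means. Thus
\begin{equation}
\label{eq:parseval}
\sum_{\bo,\bo'\in[\bn]}|\Gamma_t(\bo,\bo')|\le N,\qquad\sum_\bo|\E c_\bo|^2\le\eps^{2L+2}.
\end{equation}

\emph{Separated orbits.} If $k>L$, the orbit contains only one path frequency and there is nothing to prove. Otherwise, consider two paths that differ in at least $k$ positions. At least $k+1$ layers are adjacent to these positions. At each such layer the entry of $P$ vanishes, so the entry of $\Phi_l^t$ is a multiple of $t$. The polynomial $\sum_{\bo\ne\bo'\in[\bn]}\Gamma_t(\bo,\bo')$ therefore vanishes to order $k+1$, and its modulus at $t=\eps$ is at most $N\eps^{k+1}$. The products of means contribute at most $N\eps^{2L+2}$. This proves Eq.~\eqref{eq:separated}.

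\emph{The second bound in Eq.~\eqref{eq:uniform}.} When $\bx=\by$, we have $T_lP=PT_l=P$. All terms mixing $P$ and $\Delta_l$ then vanish, so $|K_\eps(\bx,\bx)-1/D|\le\eps^{L+1}$. Averaging over $\bx$ gives
\begin{equation}
\label{eq:total}
\Big|\sum_\bo\E|c_\bo|^2-\frac1D\Big|\le\eps^{L+1}.
\end{equation}
By the Cauchy--Schwarz inequality, both variances in $\delta_\bn$ lie in $[0,N(1/D+\eps^{L+1})]$.

\emph{The first bound in Eq.~\eqref{eq:uniform}.} Apply Eq.~\eqref{eq:schwarz} to $\sum_{\bo,\bo'\in[\bn]}\Gamma_t(\bo,\bo')$. Distinct paths contribute only from order $t^2$ onward, so Eq.~\eqref{eq:h} gives the constant and linear terms. Including the squared mean, we obtain
\begin{equation}
\label{eq:linear}
\delta_\bn\le\frac1D\Big|\sum_{l=1}^{L+1}\langle Fh_l\rangle\Big|+4N\eps^2 .
\end{equation}
The terms $l=1$ and $l=L+1$ each have modulus at most $\eps\sqrt{pD}$. The others sum to $\eps\varphi'(0)$, where
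\[
\varphi(t)=\langle FG_t\rangle,\qquad G_t=\prod_{l=2}^L(1+th_l/\eps).
\]
Let $B_l^t$ be the matrix with entries $\Phi^t_l(u,u;v,v)$, $u,v\in\mathcal B$. It is a compression of $\Phi_l^t$ and hence a contraction. If $v_0$ is the unit vector with all coordinates $D^{-1/2}$, then
\[
\langle e^{-i\bx\cdot\bo(\alpha)}G_t\rangle=\langle v_0,U_L(\bx)B_L^t\cdots B_2^tU_1(\bx)v_0\rangle
\]
has modulus at most one. Since $\varphi(t)$ is a sum of $N$ of its Fourier coefficients, Parseval's identity gives $|\varphi(t)|\le\sqrt N$.

If $pD\ge1$, then $|\varphi'(0)|\le\sqrt N\le\sqrt{NpD}$. If $pD<1$, we use positivity, as in the usual proof of Glaeser's inequality~\cite{Glaeser}. Put $t_0=\sqrt{p/D}\le1/D$. Since $|h_l|\le\eps D$, both $\varphi(t_0)$ and $\varphi(-t_0)$ are nonnegative. As $\varphi(0)=p$ and $D\ge3$, Eq.~\eqref{eq:schwarz} gives
\[
|\varphi'(0)|\le p/t_0+3\sqrt N\,t_0\le2\sqrt{NpD}.
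\]
The sum in Eq.~\eqref{eq:linear} therefore has modulus at most $4\eps\sqrt{NpD}$.
\end{proof}

\subsection{Constant design error}
\label{app:shallow}

\begin{proof}[Proof of Corollary~\ref{cor:shallow}]
Put $b=\lceil\log(4D)/\log(1/\eps)\rceil=\mathcal O_\eps(n)$. We may assume $L\ge4b$, since otherwise the statement holds after enlarging the implied constant. By Eqs.~\eqref{eq:parseval} and~\eqref{eq:total}, the total variance is at least $1/(2D)$.

\emph{Decay of the kernel.} All $T_l$ equal one map $T$. Put $Q=1-P$. Lemma~\ref{lem:moments} gives
\begin{equation}
\label{eq:contract}
\|\Phi_lX\|_F^2\le\|X\|_F^2-(1-\eps^2)\|QX\|_F^2=\eps^2\|X\|_F^2+(1-\eps^2)|\Tr X|^2/D ,
\end{equation}
and the same holds for the adjoint of $\Phi_l$. The maps $\Phi_l$, $T$, and their adjoints do not increase the trace norm. After the first $b$ layers, the image of $|r\rangle\langle r|$ therefore has squared Frobenius norm at most $1/D+\eps^{2b}\le2/D$. The same holds for the image of $|o\rangle\langle o|$ under the adjoints of the last $b$ layers.

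Let $s=\|QT(I/\sqrt D)\|_F$. If $\|X\|_F=1$, then
\[
\|QT\Phi_lX\|_F\ge s\|PX\|_F-\|QX\|_F\ge s-2\|QX\|_F .
\]
Thus $\|QX\|_F^2+\|QT\Phi_lX\|_F^2\ge s^2/5$. Two uses of Eq.~\eqref{eq:contract} give $\|\Phi_{l+1}T\Phi_l\|^2\le1-(1-\eps^2)s^2/5$. The remaining $L+1-2b$ layers contain at least $L/4$ disjoint blocks of this form. Hence
\begin{equation}
\label{eq:decay}
|K_\eps(\bx,\by)|\le\frac2D\exp\big(-(1-\eps^2)s^2L/40\big).
\end{equation}
For $\bm z=\bx-\by$ we have $s^2=1-\beta^2$, where
\[
\beta=\frac{\Tr U_l(\bm z)}D=\frac{d^2\prod_i\cos^2(z_i/2)-1}D .
\]
Since $-1/3\le\beta\le\cos^2(z_i/2)$, it follows that $s^2\ge\frac23\sin^2(z_i/2)$ for each $i$.

\emph{Most of the variance lies on separated orbits.} Let $\bm u$ be one of the $n^2$ vectors $\bm e_i$ and $\bm e_i\pm\bm e_j$, $i<j$. The average of $K_\eps(\bx,\bx-t\bm u)$ over $\bx$ equals $\sum_\bo\E|c_\bo|^2e^{-it\bm u\cdot\bo}$. For $|t|\le\pi$ we have $s^2\ge2t^2/(3\pi^2)$. Fourier inversion and Eq.~\eqref{eq:decay} then give, for every integer $v$,
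\[
\sum_{\bm u\cdot\bo=v}\E|c_\bo|^2=\mathcal O_\eps\Big(\frac1{D\sqrt L}\Big).
\]
So the frequencies with $|\bm u\cdot\bo|<2k$ for some $\bm u$ carry a fraction $\mathcal O_\eps(n^2k/\sqrt L)$ of the variance. They form a union of orbits. For every other frequency, the $2n$ numbers $\pm\omega_i$ are at mutual distance at least $2k$. Its orbit has size $2^nn!$, and any two distinct elements differ by at least $2k$ in some coordinate. A single layer has frequencies in $\{-1,0,1\}^n$, so this orbit is $k$-separated.

By Eq.~\eqref{eq:separated}, a $k$-separated orbit that violates Eq.~\eqref{eq:gain} carries variance less than $2L^nN\eps^{k+1}$. Since $|\Omega|=(2L+1)^n$, these orbits together carry at most $2L^n(2L+1)^n\eps^{k+1}$. Choose $k=\lceil C_\eps n\log L\rceil$, with $C_\eps$ large enough that this is at most $1/(DL)$. The two excluded classes then carry a fraction $\mathcal O_\eps(n^3\log L/\sqrt L)$ of the variance.
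\end{proof}

\end{document}
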